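# The Dimension of a Bayesian Network as a Function of the Number of Hidden States

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the dimension of a Bayesian network can stop growing, and later grow again, as states are added to its hidden variables. We show that when some hidden variables receive states and the others are held fixed, the dimension can be any bounded nondecreasing integer function, up to an additive constant, even if all the other variables are binary. In contrast, if adding one state to every hidden variable leaves the dimension unchanged, then no number of additional states can increase it. We also show that a search guided by the Bayesian Information Criterion (BIC) can meet an arbitrarily long run of ties before reaching a much better model, and we extend the first result to Gaussian networks.

## 1 Introduction

To learn a Bayesian network with hidden variables, one must decide how many states each hidden variable has. A common procedure is to add states one at a time until a score stops improving (e.g., Cheeseman and Stutz, 1995; Kočka and Zhang, 2002). One such score is

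$$\mathrm{BIC}=\max_{\theta}\log p(\text{data}\mid\theta)-\frac d2\log N \tag{1}$$

where $N$ is the sample size. Geiger, Heckerman, and Meek (1996) proposed taking $d$ to be the *dimension* of the network: the generic rank of the Jacobian of the map from the parameters to the distribution of the observable variables.

One of their examples is the *W structure* $X_1\to X_2\leftarrow H\to X_3\leftarrow X_4$, in which $H$ is hidden and the $X_i$ are binary. For 2, 3, 4, and 5 hidden states they report the dimensions 9, 10, 10, and 11, and they remark that they cannot predict where the changes occur. The last value is an error: Rusakov and Geiger (2003) computed 10 for every number of states from 3 to 100. The reported sequence nevertheless raises a question that does not appear to have been asked. Does *any* network behave in this way? More generally, which functions of the numbers of hidden states occur as dimensions?

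Earlier work treats either particular structures or the limit of many states. Settimi and Smith (1998) give the dimension of a naive Bayes model with two features, and Catalisano et al. (2011) give it for any number of binary features. Zhang and Kočka (2004) reduce trees to naive Bayes models. Evans (2018) determines the dimension of any network whose hidden variables are unrestricted, and Rosset et al. (2018) bound the number of states that hidden roots need. These results do not say how the dimension of a general network approaches its limit.

The dimension is clearly bounded and nondecreasing. Our main result is that, apart from an additive constant, it obeys no other law. For every bounded nondecreasing integer function $f$, we construct a network with hidden roots $H_1,\dots,H_m$ whose dimension, when $H_r$ has $k_r$ states, is

$$d=\text{constant}+f(k_1,\dots,k_m). \tag{2}$$

This network has other hidden variables, which remain binary. Some such variables are necessary. If $\mathbf k$ lists the numbers of states of *all* the hidden variables of any network, and $\mathbf 1=(1,\dots,1)$, we prove that

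$$d(\mathbf k+\mathbf 1)=d(\mathbf k)\quad\Longrightarrow\quad d(\mathbf k)=\max_{\mathbf k'}d(\mathbf k'). \tag{3}$$

In Section 3, we treat one hidden variable, where a standard argument applies. In Section 4, we prove Eq. 3. In Sections 5 and 6, we prove Eq. 2. In Section 7, we apply it to model selection, and in Section 8, we extend it to Gaussian networks.

## 2 Background

Fix a network structure with observable variables $\mathbf O$, each having a fixed number of states, at least two. Let $\mathbf k$ list the numbers of states of the hidden variables. We allow a hidden variable to have one state. The parameters $\theta$ are the entries $\theta(x_v\mid x_{\mathrm{Pa}(v)})$ of the conditional probability tables. The distribution of $\mathbf O$ is a polynomial function $g(\theta)$.

The Jacobian of a polynomial or rational map attains its maximum rank outside a proper algebraic subset. Following Geiger et al. (1996), we call this maximum the *regular rank*. The dimension $d(\mathbf k)$ is the regular rank of $g$. It does not change if we admit negative table entries, provided each conditional distribution still sums to one. We write $\Theta_{\mathbf k}$ for the affine space of such tables. Probabilities and expectations extend to $\Theta_{\mathbf k}$ as polynomials.

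Let $\mathcal V_{\mathbf k}$ be the complex Zariski closure of $g(\Theta_{\mathbf k})$. It is an irreducible variety of dimension $d(\mathbf k)$. For almost all $\theta$, the point $g(\theta)$ is smooth. The tangent space at such a point has dimension $d(\mathbf k)$, and contains the direction of every line in $\mathcal V_{\mathbf k}$ through the point.

If $\mathbf k\le\mathbf k'$ in every coordinate, then $\mathcal V_{\mathbf k}\subseteq\mathcal V_{\mathbf k'}$, because new states can be given probability zero. Thus $d$ is nondecreasing, and by irreducibility the two varieties coincide when their dimensions do. Also, $d$ is bounded by the number of states of $\mathbf O$.

## 3 Networks With One Hidden Variable

Consider again the W structure. Its distribution is equivalent to the two marginals of $X_1$ and $X_4$ together with the matrix

$$\sum_{h=1}^k\theta_h\,(1,\ \theta_{x_2|x_1,h},\ \theta_{x_2|\bar x_1,h})^T\,(1,\ \theta_{x_3|x_4,h},\ \theta_{x_3|\bar x_4,h}).$$

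This is a general $3\times3$ matrix of rank $\min(k,3)$ whose first entry is one. Hence the dimensions for $k=1,2,3,4,\dots$ are $6,9,10,10,\dots$.

The increments decrease in this way whenever there is only one hidden variable. The proof is the classical Terracini argument for secant varieties (see Zak, 1993), which we include for comparison.

**Theorem 1** *If a network has one hidden variable $H$, with $k$ states, then $d(k+1)-d(k)$ is nonincreasing in $k$.*

**Proof:** The distribution is the product of the tables of the observable nodes that are not children of $H$ and the factor

$$Q=\sum_h\theta(h\mid x_{\mathrm{Pa}(H)})\prod_{v\text{ a child of }H}\theta(x_v\mid h,x_{\mathrm{Pa}(v)\setminus H}).$$

The former tables are conditional probabilities of $g(\theta)$, so both they and $Q$ can be recovered from it. Thus $d(k)$ is a constant plus the dimension of the set of factors $Q$.

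Let $\mathcal X$ be the set of functions $w(x_{\mathrm{Pa}(H)})\prod_v\kappa_v(x_v\mid x_{\mathrm{Pa}(v)\setminus H})$, where $w$ is arbitrary and the $\kappa_v$ are tables for the children. A general sum of $k$ members of $\mathcal X$ has the form $(\sum_hw_h)Q$, and summing over the children recovers $\sum_hw_h$. Therefore $d(k)$ differs by a constant from the dimension of the set of such sums. That dimension is $\dim(T_1+\dots+T_k)$, where the $T_h$ are tangent spaces to $\mathcal X$ at general points. Finally, $T_{k+2}$ adds no more dimensions to $T_1+\dots+T_{k+1}$ than it adds to $T_1+\dots+T_k$. □

## 4 Adding States to All Hidden Variables

With several hidden variables, the terms of the sum over one of them share parameters, and the preceding argument fails. In this section, we show that the dimension still cannot pause if all hidden variables grow together. The hidden variables may have hidden or observable parents.

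For $C\subseteq\mathbf O$, let $\mathrm{hid}(C)$ be the set of hidden nodes from which a directed path leads to a member of $C$ through hidden nodes only. Let $K(C)=C\cup\mathrm{hid}(C)$. Every hidden parent of a node of $K(C)$ belongs to $K(C)$. Let $\mathrm{pa}(C)$ be the set of observable parents of nodes of $K(C)$. The *sinks* of $C$ are the members of $\mathrm{sk}(C)=C\setminus\mathrm{pa}(C)$.

Join two observable nodes $v,v'$ when $\mathrm{hid}(v)$ and $\mathrm{hid}(v')$ intersect. The words *connected* and *component*, applied to $C$, refer to this graph restricted to $C$. A set is *reachable* if it can be obtained from $\mathbf O$ by repeatedly passing to a component or deleting a sink. A nonempty connected reachable set is *intrinsic*.

Let $\Lambda_C$ be the space of functions of $x_{C\cup\mathrm{pa}(C)}$ that sum to zero over each sink of $C$, and let

$$d_\infty=\sum_{C\text{ intrinsic}}\dim\Lambda_C .$$

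In the W structure, the intrinsic sets are $\{X_1\},\{X_4\},\{X_2\},\{X_3\}$, and $\{X_2,X_3\}$, so $d_\infty=1+1+2+2+4=10$.

The number $d_\infty$ is the parameter count of the nested Markov model (Evans and Richardson, 2019), which rests on the factorization of Tian and Pearl (2002). The next lemma is known from that work. We give a proof in our notation.

**Lemma 1** *For every $\mathbf k$, we have $d(\mathbf k)\le d_\infty$. Furthermore, the sum of the spaces $\Lambda_C$ over intrinsic sets is direct.*

**Proof:** Let $Q_C$ be the product of the tables of $K(C)$, summed over $\mathrm{hid}(C)$. Then $Q_{\mathbf O}=g(\theta)$ and $Q_\emptyset=1$. The function $Q_C$ factors over the components of $C$, and summing it over a sink $v$ gives $Q_{C\setminus v}$.

Let $\mathrm{Av}_v$ denote averaging over $x_v$, and put $\psi_C=\prod_{v\in\mathrm{sk}(C)}(1-\mathrm{Av}_v)\,Q_C\in\Lambda_C$. The difference $Q_C-\psi_C$ is a fixed linear function of the $Q_{C\setminus v}$ with $v\in\mathrm{sk}(C)$. By induction on $|C|$, every $Q_C$ with $C$ reachable is a fixed polynomial in the $\psi_{C'}$ with $C'$ intrinsic. Thus $g$ factors through a space of dimension $d_\infty$.

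For $B\subseteq\mathbf O$, let $\mathcal I_B$ be the space of functions of $x_B$ that sum to zero over each member of $B$. The sum of these spaces is direct, and $\Lambda_C$ is the sum of those with $\mathrm{sk}(C)\subseteq B\subseteq C\cup\mathrm{pa}(C)$. Suppose one set $B$ satisfies these inclusions for two intrinsic sets $C$ and $C'$. We must show that $C=C'$.

In a topological order, the last element of $C\cup\mathrm{pa}(C)$ is a sink of $C$, and so is the last element of $B$. The same holds for $C'$. Hence $C$ meets $C'$, and $C\cup C'$ is connected. Moreover, $\mathrm{sk}(C)\subseteq C'\cup\mathrm{pa}(C')$ implies $C\setminus C'\subseteq\mathrm{pa}(C\cup C')$.

Now follow a sequence of steps from $\mathbf O$ to $C'$, and suppose the current set contains $C\cup C'$. Passing to a component preserves this property, by connectedness. So does deleting a sink, because no member of $C\setminus C'$ is a sink of the current set and no member of $C'$ is deleted. Hence $C\subseteq C'$, and by symmetry $C=C'$. □

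Evans (2018) proved that unrestricted hidden variables attain the dimension $d_\infty$, by perturbing the uniform distribution along connected sets. To obtain Eq. 3, we need perturbations of an *arbitrary* point of the model, each using only one new state per hidden variable.

For a nonempty connected set $C$, let $U_C(\theta)$ be the following function of $x_{\mathbf O}$. Multiply the tables of the nodes outside $K(C)$, set every variable of $\mathrm{hid}(C)$ to its first state, and sum over the remaining hidden variables.

**Lemma 2** *The space $\Lambda_C$ is contained in the span of functions $\phi$ with the following property: for every $\theta\in\Theta_{\mathbf k}$ and every real $s$,*

$$g(\theta)+s\,\phi\,U_C(\theta)\in\mathcal V_{\mathbf k+\mathbf 1}.$$

**Proof:** Consider products $\phi=\prod_{v\in K(C)}\phi_v$. For hidden $v$, the factor $\phi_v$ is any function of the observable parents of $v$. For $v\in C$, it is any function of $x_v$ and the observable parents of $v$ that sums to zero over $x_v$.

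The space $\Lambda_C$ is spanned by products $\prod_{u\in C\cup\mathrm{pa}(C)}e_u(x_u)$ in which $e_u$ sums to zero for each sink $u$. Each such product is of the form $\phi$. To see this, start with $\phi_v=e_v$ for sinks and $\phi_v=1$ for hidden nodes. For the other $v\in C$, start with a function $n_v(x_v)$ that sums to zero and vanishes nowhere. Then, for each $u\in\mathrm{pa}(C)$, choose a child of $u$ in $K(C)$, and multiply its factor by $e_u/n_u$ if $u\in C$ and by $e_u$ otherwise.

It remains to prove the stated property. Because a factor can be rescaled, we may take $s=1$. Give each member of $\mathrm{hid}(C)$ a new state $*$. Extend $\theta$ so that $*$ always has probability zero and children treat it as the first state. For $v\in K(C)$, define

$$\delta_v=\phi_v\cdot[\text{all hidden parents of }v\text{ equal }*]\cdot
\begin{cases}1&v\in C\\ [x_v=*]-[x_v=1]&v\in\mathrm{hid}(C)\end{cases}$$

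where brackets denote indicator functions. Each $\delta_v$ sums to zero over $x_v$.

The arcs from $\mathrm{hid}(C)$ into $K(C)$ form a graph on $K(C)$ that is connected when directions are ignored. Let $w_v$ be the out-degree of $v$ minus its in-degree in this graph. Add $\epsilon^{w_v}\delta_v$ to the table of each $v\in K(C)$. Expanding the product of the tables, we obtain a point of $\mathcal V_{\mathbf k+\mathbf 1}$ of the form

$$\sum_{T\subseteq K(C)}\epsilon^{w(T)}P_T,\qquad w(T)=\sum_{v\in T}w_v,$$

where $P_T$ uses $\delta_v$ for $v\in T$ and the extended tables elsewhere.

If a node of $T$ has a hidden parent outside $T$, then $P_T=0$, because that parent is never in state $*$. For every other $T$, no arc of the graph enters $T$, so $w(T)$ is the number of arcs leaving $T$. By connectedness, this number is positive unless $T=\emptyset$ or $T=K(C)$.

We have $P_\emptyset=g(\theta)$. Each member of $\mathrm{hid}(C)$ has a child in $K(C)$, so in $P_{K(C)}$ all of them are forced to equal $*$. Hence $P_{K(C)}=\phi\,U_C(\theta)$. The result follows by letting $\epsilon\to0$, because $\mathcal V_{\mathbf k+\mathbf 1}$ is closed. □

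**Theorem 2** *For every network structure and every $\mathbf k$, either $d(\mathbf k+\mathbf 1)>d(\mathbf k)$, or $d(\mathbf k)=d_\infty=\max_{\mathbf k'}d(\mathbf k')$.*

**Proof:** Suppose $d(\mathbf k+\mathbf 1)=d(\mathbf k)$, so that $\mathcal V_{\mathbf k+\mathbf 1}=\mathcal V_{\mathbf k}$. By Lemma 2, for almost all $\theta$ the tangent space at $g(\theta)$ contains $\sum_CU_C(\theta)\Lambda_C$, where $C$ ranges over intrinsic sets. This sum is spanned by $d_\infty$ vectors that are polynomial in $\theta$.

When all tables are uniform, each $U_C(\theta)$ is a positive constant, and Lemma 1 shows that these vectors are independent. They are therefore independent for almost all $\theta$. Hence $d(\mathbf k)\ge d_\infty$, and Lemma 1 completes the proof. □

## 5 Adding States to Some Hidden Variables

We now hold some of the hidden variables fixed. By Section 2, the dimension is a bounded nondecreasing function of the numbers of states of the others. The converse also holds, up to a constant.

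**Theorem 3** *Let $f:\{1,2,\dots\}^m\to\mathbb Z$ be bounded and nondecreasing in each argument. There is a network structure with hidden roots $H_1,\dots,H_m$, in which every other variable is binary, and there is a constant $c_0$, such that the dimension is $c_0+f(k_1,\dots,k_m)$ whenever each $H_r$ has $k_r$ states.*

For example, the dimension can increase by one at each prime number of states below a million, and at no other number.

The proof has two parts. In this section, we show how to observe selected pairwise marginals of a network while concealing everything else about it. In the next section, we design those marginals.

Let $S_0$ be a network structure with a list of $e\ge1$ pairs of distinct binary variables. The pairs may overlap. Let $\rho(\theta)$ be the list of the $e$ joint distributions of these pairs.

**Lemma 3** *By hiding all variables of $S_0$ and adding binary variables, one obtains a network whose dimension is the regular rank of $\rho$ plus $2^{6e}-1-51e$. No arc into $S_0$ is added, and the additions depend only on the list of pairs.*

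**Proof:** For each listed pair $(X,X')$, add a *group* of six observable variables with values in $\{0,1\}$: three children of $X$ and three children of $X'$. Call a set of observable variables *mixed* if it meets at least two groups. There are $2^{6e}-1-63e$ mixed sets. For each mixed set $T$, choose a spanning tree of $T$ in which every edge joins different groups. For each edge of each tree, add a new hidden binary root whose children are the two endpoints.

As coordinates for the observable distribution, we use the moments $m_T=\mathbb E\prod_{Z\in T}Z$.

*Upper bound.* A new root has at most one child in any group. Hence the members of a group are independent given $(X,X')$. After averaging over the new roots, a child $Z$ of $X$ satisfies $p(Z=1\mid X)=a_Z+b_ZX$. The moments within groups are therefore a function $F(\rho,a,b)$, where $(a,b)$ has $12e$ entries. Consequently, the dimension is at most

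$$\operatorname{rank}\rho+12e+(2^{6e}-1-63e). \tag{4}$$

*Moments within a group.* We claim that $F$ has an injective Jacobian when $\rho$ is positive and every $b_Z\ne0$. This is the familiar identification of a binary variable from three children (e.g., Pearl and Tarsi, 1986). Let $Z_1,Z_2,Z_3$ be the children of $X$ in a group, let $\pi=p(X=1)$, and let $s_i=b_{Z_i}\sqrt{\pi(1-\pi)}$. The covariances of distinct children are $s_is_j$, which determine the $s_i$ locally and smoothly. Their joint third central moment is

$$s_1s_2s_3\,\frac{1-2\pi}{\sqrt{\pi(1-\pi)}}.$$

The last factor has nonzero derivative on $(0,1)$, so we recover $\pi$, then the $b_{Z_i}$, and then the $a_{Z_i}$ from the means. The same applies to $X'$. Finally, $\mathrm{cov}(X,X')=\mathrm{cov}(Z_1,Z_4)/(b_{Z_1}b_{Z_4})$ for a child $Z_4$ of $X'$ in the group. Thus $F$ has a smooth local left inverse.

*Lower bound.* Let the new roots be uniform on $\{-1,1\}$. For a mixed set $T$ containing $Z$, let $\chi_{Z,T}$ be the product of the roots on the edges of the tree of $T$ that meet $Z$. Restrict the tables to the form

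$$p(Z=1\mid\text{parents})=a_Z+b_ZX+\sum_{\text{mixed }T\ni Z}t_{Z,T}\,\chi_{Z,T}.$$

For each $T$, let one coefficient $t_{Z,T}$ be a free parameter $t_T$, and set the others to one.

Expand a moment as a sum in which each variable selects one term of its table. A product has expectation zero if the term for $T$ is selected at one endpoint of an edge of its tree and not at the other. Hence that term must be selected by all members of $T$ or by none. It follows that moments within groups do not depend on $t$, and that for mixed $T$,

$$m_T=t_T+\big(\text{a function of }\theta,a,b,\text{ and the }t_{T'}\text{ with }T'\subsetneq T\big).$$

The Jacobian of the mixed moments with respect to $t$ is thus triangular with unit diagonal. Together with the claim about $F$, this shows that the bound in Eq. 4 is attained. □

## 6 Computation of the Rank

By Lemma 3, it suffices to find a network and a list of pairs for which the regular rank of $\rho$ is a constant plus $f$. In this section, $\mathbf k=(k_1,\dots,k_m)$.

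Certain minors of a covariance matrix vanish exactly when $H_r$ has few states. We cannot observe the whole matrix, because its entries would contribute dimensions of their own. Nor can we compute a minor with deterministic nodes, because every table is free. Instead, we make polynomials in the covariances appear in products of $3\times3$ matrices, in the manner of Ben-Or and Cleve (1992). We then conceal the individual factors by inserting free matrices between them, as Kilian (1988) does in secure computation.

Adding a constant to $f$, we may assume $f\ge1$. For $1\le q\le\max f$, let $\mathcal F_q=\{\mathbf k:f(\mathbf k)\ge q\}$. Each $\mathcal F_q$ is closed upward, and has finitely many minimal elements by Dickson's lemma. Let $n$ be twice the largest coordinate of any of these elements.

**The core.** Let $J$ be the disjoint union of $\{0,1,2\}$ and ordered sets $J_1,\dots,J_m$ of size $n$. The core has roots $H_1,\dots,H_m$ and three roots $L,M,R$ with values $\pm1$. For each $i\in J$, it has variables $A_i,B_i,C_i$ with values in $\{0,1\}$, and arcs

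$$A_i\leftarrow L\to B_i\leftarrow M\to C_i\leftarrow R.$$

For $i\in J_r$, it also has the arcs $A_i\leftarrow H_r\to B_i$.

Let a bar denote subtraction of the mean, and define

$$\mathbf a_i=(\bar A_i,\ \bar A_i\bar C_i,\ \bar C_i)^T,\qquad
\mathbf b_j=(\bar B_j,\ \bar B_j\bar R,\ \bar R)^T,\qquad
G_{ij}=\mathbb E\,[\mathbf a_i\mathbf b_j^T].$$

The variable $A_i$ is independent of $(C_i,R)$, and $R$ is independent of $(A_i,B_j)$. Hence $\mathbf a_i$ and $\mathbf b_j$ have mean zero, and

$$G_{ij}=\begin{pmatrix}z_{ij}&0&0\\ *&*&0\\ *&*&\mathrm{cov}(C_i,R)\end{pmatrix},\qquad z_{ij}=\mathrm{cov}(A_i,B_j). \tag{5}$$

We shall need one explicit parameter value. Let $L,M,R$ be uniform, and take the following tables, which ignore the $H_r$ and have some negative entries:

$$\begin{aligned}
p(A_i=1\mid\cdot)&=\tfrac12+L,\\
p(B_j=1\mid\cdot)&=\tfrac12+L+\beta_jLM+\beta'_jM,\\
p(C_i=1\mid\cdot)&=\tfrac12+R+\gamma_iM+\gamma'_iMR.
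\end{aligned}$$

Because $A_i,B_j,C_i$ are independent given the roots, direct multiplication gives $G_{ij}=I+(0,\beta_j,\beta'_j)^T(\gamma_i,\gamma'_i,0)$. Set $\beta_1=\gamma_1=\beta'_2=\gamma'_2=1$ and the other coefficients to zero. With $E_{ab}$ denoting a matrix unit, we obtain

$$G_{11}=I+E_{21},\quad G_{21}=I+E_{22},\quad G_{22}=I+E_{32},\quad G_{12}=I+E_{31}, \tag{6}$$

and every other $G_{ij}$ is $I$. In particular, for every $\mathbf k$, all $G_{ij}$ are invertible almost everywhere.

We may therefore define the rational functions

$$\Gamma_{ij}=G_{00}G_{i0}^{-1}G_{ij}G_{0j}^{-1},\qquad
\zeta_{ij}=\frac{z_{00}z_{ij}}{z_{i0}z_{0j}}.$$

By Eq. 5, $\Gamma_{ij}$ is lower triangular, its first diagonal entry is $\zeta_{ij}$, and its last diagonal entry is one. Below, a function is *nonzero* if it does not vanish identically in the parameters of the core.

**Lemma 4** *For each $q$, there is a polynomial $P_q$ with integer coefficients such that $P_q(\zeta)$ is nonzero if and only if $\mathbf k\in\mathcal F_q$.*

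**Proof:** For $i,j\in J_r$, the number $z_{ij}$ is the covariance of $\mathbb E[A_i\mid L,H_r]$ and $\mathbb E[B_j\mid L,H_r]$. These are arbitrary functions on a set of $2k_r$ states, on which covariance is a bilinear form of rank $2k_r-1$. Hence the leading minor of $(z_{ij})_{i,j\in J_r}$ of order $2c-1\le n$ is nonzero exactly when $k_r\ge c$. The same holds for the corresponding minor $\Delta_{r,c}$ of $\zeta$, which is obtained by rescaling rows and columns. Take

$$P_q=\sum_{\mathbf c\text{ minimal in }\mathcal F_q}\ \prod_{r=1}^m\Delta_{r,c_r}^2.$$

This sum of real squares is nonzero exactly when $\mathbf k\ge\mathbf c$ for some minimal $\mathbf c$. □

**Lemma 5** *There is a rational function $\tau_0$, nonzero for every $\mathbf k$, with the following property. For each polynomial $P$ with integer coefficients, some product of the matrices $\Gamma_{ij}^{\pm1}$, chosen independently of $\mathbf k$, is identically equal to $I+\tau_0P(\zeta)E_{31}$.*

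**Proof:** Write $[x,y]=xyx^{-1}y^{-1}$, and let

$$\Omega=\big[\,[\Gamma_{21},\Gamma_{11}],\ [\Gamma_{21},\Gamma_{22}]\,\big].$$

The two inner commutators are lower triangular with unit diagonal. Hence $\Omega=I+\tau_0E_{31}$ for some $\tau_0$. At the point of Eq. 6 we have $\Gamma_{ij}=G_{ij}$, the inner commutators are $I+E_{21}$ and $I-\frac12E_{32}$, and $\tau_0=\frac12$. Thus $\tau_0$ is nonzero.

For all $s$ and $s'$,

$$\Gamma_{ij}^{-1}(I+sE_{31})\Gamma_{ij}=I+s\,\zeta_{ij}E_{31},\qquad
(I+sE_{31})(I+s'E_{31})=I+(s+s')E_{31}.$$

Conjugating $\Omega$ produces each monomial of $P$, and multiplying integer powers of these conjugates produces $P$. □

**Proof of Theorem 3:** We attach to the core one *chain* of new variables for each $q$. Fix $q$, and let $\tau=\tau_0P_q(\zeta)$. Write out the product supplied by Lemma 5 in terms of the $G_{ij}$, and multiply it on the right by $G_{00}$. Both $\Gamma_{ij}$ and its inverse have the form $G_{0j'}G_{ij'}^{-1}G_{ij''}G_{0j''}^{-1}$, so we obtain an identity

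$$G_{i_1j_1}G_{i_2j_1}^{-1}G_{i_2j_2}G_{i_3j_2}^{-1}\cdots G_{i_\ell j_\ell}=(I+\tau E_{31})\,G_{00} \tag{7}$$

with $\ell\ge2$ and $i_1=j_\ell=0$.

For $t=1,\dots,\ell$, add a triple $\mathbf X_t$ of binary variables, each with parents $A_{i_t}$ and $C_{i_t}$. Also add a triple $\mathbf Y_t$, each with parents $B_{j_t}$ and $R$. The constant function and the entries of $\mathbf a_i$ form a basis for the functions of $(A_i,C_i)$, and similarly for $\mathbf b_j$. The new tables can therefore be written uniquely as

$$\mathbb E[\mathbf X_t\mid\text{core}]=\mu_t+\Phi_t\mathbf a_{i_t},\qquad
\mathbb E[\mathbf Y_t\mid\text{core}]=\mu'_t+\Psi_t\mathbf b_{j_t}.$$

The mean vectors $\mu_t,\mu'_t$ and the $3\times3$ matrices $\Phi_t,\Psi_t$ are free parameters. Because the new variables are independent given the core,

$$\mathrm{cov}(\mathbf X_t,\mathbf Y_{t'})=\Phi_t\,G_{i_tj_{t'}}\,\Psi_{t'}^T. \tag{8}$$

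Our list contains the nine pairs between $\mathbf X_t$ and $\mathbf Y_t$ for each $t\le\ell$, and the nine pairs between $\mathbf X_{t+1}$ and $\mathbf Y_t$ for each $t<\ell$. It contains one further pair: the first member of $\mathbf X_1$ with the first member of $\mathbf Y_\ell$.

The distribution of a binary pair is equivalent to its two means and its covariance. Thus this chain contributes to $\rho$ its $6\ell$ means, the $2\ell-1$ matrices

$$\Sigma_t=\mathrm{cov}(\mathbf X_t,\mathbf Y_t),\qquad\Sigma'_t=\mathrm{cov}(\mathbf X_{t+1},\mathbf Y_t),$$

and the covariance $\nu$ of the further pair.

We work on the dense open set where all $G_{ij},\Phi_t,\Psi_t$ are invertible. Given the core and $\Phi_1$, Eq. 8 can be solved successively for $\Psi_1,\Phi_2,\Psi_2,\dots,\Psi_\ell$ in terms of $\Sigma_1,\Sigma'_1,\Sigma_2,\dots,\Sigma_\ell$. We may therefore take as coordinates the parameters of the core and, for each chain, its means, its $\Phi_1$, and its matrices $\Sigma_t,\Sigma'_t$. All outputs of the chain except $\nu$ are now coordinates. Their number is $6\ell+9(2\ell-1)=24\ell-9$, which does not depend on $\mathbf k$.

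To express $\nu$ in these coordinates, let $\Sigma=\Sigma_1(\Sigma'_1)^{-1}\Sigma_2(\Sigma'_2)^{-1}\cdots\Sigma_\ell$. By Eqs. 7 and 8,

$$\Sigma=\Phi_1(I+\tau E_{31})G_{00}\Psi_\ell^T.$$

Now $\nu$ is the first entry of $\Phi_1G_{00}\Psi_\ell^T=\Phi_1(I-\tau E_{31})\Phi_1^{-1}\Sigma$. That is,

$$\nu=(\Sigma)_{11}-\tau\,(\Phi_1)_{13}\,(\Phi_1^{-1}\Sigma)_{11}. \tag{9}$$

If $\mathbf k\notin\mathcal F_q$, then $\tau$ vanishes identically by Lemma 4. In this case, $\nu$ is a function of the other outputs and adds nothing to the rank.

If $\mathbf k\in\mathcal F_q$, then $\tau\ne0$ almost everywhere. For fixed invertible $\Sigma$, the product $(\Phi_1)_{13}(\Phi_1^{-1}\Sigma)_{11}$ vanishes at $\Phi_1=I$ but does not vanish identically. Hence $\nu$ has a nonzero derivative with respect to $\Phi_1$ almost everywhere. In our coordinates, no other output of any chain depends on this $\Phi_1$. Thus $\nu$ adds exactly one to the rank.

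Writing $\ell_q$ for the length of chain $q$, we conclude that the regular rank of $\rho$ is

$$\sum_q(24\ell_q-9)+\#\{q:\mathbf k\in\mathcal F_q\}=\sum_q(24\ell_q-9)+f(\mathbf k).$$

Lemma 3 completes the proof. □

These networks are very large, and many of their hidden variables have hidden parents. Theorem 1 shows that the dimension cannot pause and then resume with one hidden variable. We do not know whether it can do so with two, or when all hidden variables are roots.

## 7 Model Selection

Kočka and Zhang (2002) observed that Eq. 1 can give the same score to models with different numbers of hidden states. Theorem 3 shows that no run of such ties, however long, rules out a large improvement at the next step.

Let $\mathcal M_k$ be the compact set of distributions obtained from nonnegative tables when a hidden variable $H$ has $k$ states. Let $\mathrm{BIC}_k$ be the corresponding score.

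**Corollary 1** *For every $c\ge2$, there are a network, a positive distribution $p^*\in\mathcal M_{c+1}$, and a number $\gamma>0$ such that, under independent sampling from $p^*$, almost surely for all large $N$,*

$$\mathrm{BIC}_1=\mathrm{BIC}_2=\dots=\mathrm{BIC}_c\le\mathrm{BIC}_{c+1}-\gamma N.$$

**Proof:** Apply Theorem 3 with $f(k)=[k>c]$. Then $\mathcal V_1=\dots=\mathcal V_c\subsetneq\mathcal V_{c+1}$. For $k=1$, choose positive parameters at which $g$ has its regular rank and whose image $p$ is a smooth point of $\mathcal V_1$. There $g$ is a submersion onto the real points of $\mathcal V_1$. Hence, in some total-variation ball of radius $2\eta$ around $p$, every real point of $\mathcal V_1$ belongs to $\mathcal M_1$. The sets $\mathcal M_1,\dots,\mathcal M_c$ therefore coincide in this ball.

The point $p$ also has positive parameters with $c+1$ states, in which the children of $H$ ignore it. Almost every small perturbation of these parameters gives a positive $p^*\in\mathcal M_{c+1}\setminus\mathcal V_1$. Choose one within distance less than $\eta$ of $p$, with $\mathrm{KL}(p^*\|p)<2\eta^2$. Almost surely, the empirical distribution $\hat p$ eventually satisfies the same two strict inequalities.

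By Pinsker's inequality, every $p'$ outside the ball then has $\mathrm{KL}(\hat p\|p')\ge2\eta^2$, and so has smaller likelihood than $p$. Thus the maximum likelihoods agree for $k\le c$, as do the dimensions. Finally, $p^*$ has positive distance from $\mathcal M_1$. By Pinsker's inequality again, its log likelihood eventually exceeds the maximum over $\mathcal M_1$ by a fixed positive multiple of $N$, whereas the penalties differ by $\frac12\log N$. □

## 8 Gaussian Networks

In a Gaussian network, each variable is an affine function of its parents plus independent normal noise. The dimension is the regular rank of the map to the observable means and covariances (Geiger et al., 1996). The counterpart of a hidden root with $k$ states is a block of $k$ hidden roots with the same children.

**Theorem 4** *Let $f$ be as in Theorem 3. There is a Gaussian network with $m$ such blocks whose dimension, when the blocks have sizes $k_1,\dots,k_m$, is a constant plus $f(k_1,\dots,k_m)$.*

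**Proof:** The observable means are free and contribute a constant, so we consider only covariances.

Use the core of Section 6, with blocks in place of the $H_r$, and with $\mathbf a_i=(\bar A_i,\bar C_i)^T$ and $\mathbf b_j=(\bar B_j,\bar R)^T$. Then $G_{ij}$ is a lower triangular $2\times2$ matrix with diagonal entries $z_{ij}$ and $\mathrm{cov}(C_i,R)$. On $J_r$, the matrix $z$ is an arbitrary matrix of rank at most $k_r+1$. Hence Lemma 4 holds with $\Delta_{r,c}$ a minor of order $c+1$.

On the indices $\{0,1\}$, the matrix $z$ has rank one. Thus $\zeta_{11}=1$ and $\Gamma_{11}=I+\tau_0E_{21}$. Give the roots unit variance, put coefficient one on the arcs out of $L$ and $R$ and on $M\to B_1$ and $M\to C_1$, and put zero on the other arcs. Then $G_{11}=I+E_{21}$ and every other $G_{ij}$ is $I$. So the $G_{ij}$ are invertible almost everywhere and $\tau_0$ is nonzero. Lemma 5 now holds with $\Omega=\Gamma_{11}$ and with $E_{21}$ in place of $E_{31}$.

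Build the chains with two variables in each $\mathbf X_t$ and $\mathbf Y_t$. Add six observable children for each listed pair, as in Lemma 3. Add one hidden common parent for each two observable variables in different groups. For the chain variables and the observable variables, use total variances as coordinates in place of residual variances. Each covariance between groups can then be varied through its own common parent without changing any other observable covariance.

The covariance matrix of a group is a function of its six variances, the six coefficients $\lambda_i$ on the standardized members of the pair, and the correlation of the pair. It determines these quantities locally and smoothly when all $\lambda_i\neq0$. Indeed, two children of the same member have covariance $\lambda_i\lambda_j$, and children of different members have covariance $\lambda_i\lambda_j$ times the correlation. Hence the dimension is a constant plus the regular rank of the correlations of the listed pairs.

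After dividing each row of $\Phi_t$ and $\Psi_t$ by the standard deviation of its variable, these correlations are given by Eq. 8. The computation in the proof of Theorem 3 then applies, with $(\Phi_1)_{12}$ in place of $(\Phi_1)_{13}$ in Eq. 9, and gives a constant plus $f(\mathbf k)$. □
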